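# Pulsed Ascent Attains the Worst-Case Speed Limit of Full-Batch Surrogate Gap Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

GSAM (Zhuang et al., 2022) augments Sharpness-Aware Minimization (SAM) with an orthogonal ascent step, which is meant to lower sharpness without raising the perturbed loss. We determine how much this step can achieve in the worst case, for full-batch updates with bounded learning rates and no momentum. On an explicit loss of dimension polynomial in $1/\varepsilon$, we count the steps needed to lower sharpness by a constant while the perturbed loss stays below $\varepsilon$. SAM needs $\Theta(1/\varepsilon)$ steps. With a constant ascent coefficient of any size, and nonincreasing learning rates and radii, GSAM still needs $\Omega(1/\varepsilon)$. If the ascent step sizes can be scheduled freely up to a bound $B\in[2,\varepsilon^{-3/4}]$, the optimum is $\Theta(\log B/(B\varepsilon))$. With no bound it is $\Theta(\varepsilon^{-1/4}\log(1/\varepsilon))$. The logarithm is necessary because an ascent step amplifies the displacement along the lower Hessian eigenvectors. A periodic schedule of isolated pulses attains these rates. If negative ascent coefficients are allowed between pulses, it moves at the same speed along every regular manifold of minimizers with a simple top Hessian eigenvalue, when started near SAM's two-cycle.

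## 1 Introduction

Over-parameterized models often have a manifold of minimizers, along which the curvature of the loss varies. SAM (Foret et al., 2021) moves toward the flatter part of this manifold, but slowly. With perturbation radius $\rho$, it oscillates across the manifold and advances by order $\rho^2$ per step (Bartlett et al., 2023; Wen et al., 2023).

Zhuang et al. (2022) proposed GSAM to reduce sharpness more directly. They consider the perturbed loss $f_p$, the largest loss within distance $\rho$, and the *surrogate gap* $h=f_p-f$. At a minimizer, $2h/\rho^2$ approximates the top Hessian eigenvalue. GSAM adds to the SAM update a step orthogonal to the perturbed gradient, with the aim of reducing $h$ and leaving $f_p$ alone. Their Theorem 5.3 bounds the accumulated first-order effect of these steps by $2.7\alpha L^2\eta_0\rho_0^2$. That bound concerns one schedule, in which the radius tends to zero. It does not say how much curvature the ascent step can remove, or whether the benefit keeps growing with the ascent coefficient $\alpha$.

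We therefore ask: **how fast can the orthogonal step reduce sharpness if the perturbed loss must never exceed $\varepsilon$?**

An ascent step of size $B$ makes as much progress as order $B$ SAM steps. It also multiplies the displacement along the lower nonzero eigendirections by order $B$. We show that when the Hessian has many distinct eigenvalues, no schedule can repair this in fewer than order $\log B$ steps on average. The best speed-up over SAM is then of order $B/\log B$, until the bending of the manifold stops further gains.

Our contributions, all for full-batch updates with bounded learning rates and no momentum, are as follows:

- We determine the optimal number of steps on an explicit high-dimensional loss, up to absolute constants, for every bound on the ascent step (Thm. 5.2). The lower bound covers adaptive schedules chosen with full knowledge of the loss.
- On this loss, we show that a constant $\alpha$ with nonincreasing learning rates and radii gains at most a constant factor over SAM. Under polynomially small update errors, the same holds for schedules that warm up and then decay (Thm. 5.3).
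- We give a periodic schedule, Pulsed GSAM, that follows SAM's path along any regular valley in $O(\rho^{-1/2}\log(1/\rho))$ steps instead of order $\rho^{-2}$ (Thm. 5.1). It requires a simple top eigenvalue and a start near SAM's two-cycle, and it uses ascent coefficients of both signs.

For comparison, Wang et al. (2024) proved a speed-up of order $1/\rho$ over SAM for reducing the Hessian trace, using a projector onto a Hessian eigenspace. Our speed-up, for the top eigenvalue, is of order $\rho^{-3/2}/\log(1/\rho)$ and uses only the two gradients that SAM already computes.

## 2 Preliminaries

### 2.1 Notations

- $f:\mathbb R^k\to\mathbb R$: a smooth loss, with gradient $g=\nabla f(w)$.
- $g_p=\nabla f(w+\rho g/\|g\|)$: the perturbed gradient. We set $g_p=0$ if $g=0$.
- $g_\perp=g-\langle g,g_p\rangle g_p/\|g_p\|^2$: the ascent direction. We set $g_\perp=g$ if $g_p=0$.
- $f_p(w)=\max_{\|d\|\le\rho}f(w+d)$ and $h=f_p-f$: the perturbed loss and the surrogate gap.
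- $\eta_t$, $\rho_t\ge0$, $\beta_t$: the learning rate, radius and ascent step size at step $t$. In the notation of Zhuang et al., $\beta_t=\alpha\eta_t$.
- $C,c$: positive constants that may change between lines. We write $A\asymp A'$ if $cA'\le A\le CA'$.

We study runs of the form

$$
w_{t+1}=w_t-\eta_t\,g_p(w_t)+\beta_t\,g_\perp(w_t)+\xi_t, \tag{1}
$$

where $\xi_t$ is an update error. A run is **exact** if all $\xi_t=0$. It is **$\varepsilon$-safe** if $f_p(w_t)\le\varepsilon$, with radius $\rho_t$, at every iterate including the last.

SAM is the case $\beta_t=0$. When $g_p\ne0$, every linear combination of $g$ and $g_p$ is an update of the form (1).

### 2.2 Valleys of minimizers and the two-cycle of SAM

Let $\Gamma$ be an embedded manifold on which $f$ and $\nabla f$ vanish, and let $\Gamma_0\subseteq\Gamma$. We call $\Gamma_0$ a **regular valley** with constant $M\ge1$ if the following hold on its $1/M$-neighborhood.

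1. The derivatives of $f$ of orders two to four have operator norm at most $M$.
2. Every point $w$ has a unique nearest point $\pi(w)\in\Gamma$, and the first two derivatives of $\pi$ have norm at most $M$.
3. For $x\in\Gamma$, the Hessian $H(x)$ has kernel $T_x\Gamma$, and its nonzero eigenvalues lie in $[1/M,1]$. The top eigenvalue $\sigma(x)$ is simple and exceeds the others by at least $1/M$.

We measure sharpness at $w$ by $\sigma(\pi(w))$. This is the quantity that the surrogate gap estimates, since $2h(x)/\rho^2=\sigma(x)+O(\rho)$ on $\Gamma$ (Zhuang et al., 2022, Lemma 3.3).

Let $v(x)$ be a unit top eigenvector. Let $P$ be the orthogonal projector onto $T_x\Gamma$, and let $Q=I-P-vv^\top$. For a fixed $\eta\in(0,1/2)$, define

$$
a(x)=\frac{\eta\sigma(x)}{2-\eta\sigma(x)},\qquad V(x)=-\frac{a(x)}2\,\nabla_\Gamma\sigma(x).
$$

On the quadratic model at $x$, the points $x\pm\rho av$ form a two-cycle of SAM (Bartlett et al., 2023). We measure the distance from this cycle by

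$$
E(w)=\min_\pm\|w-x\mp\rho\,a(x)v(x)\|,\qquad x=\pi(w).
$$

## 3 A large ascent step cannot be sustained

### 3.1 A test loss

Fix a small $\varepsilon>0$ and let $N=\lceil1/\varepsilon\rceil$. Write $w=(r\cos\theta,r\sin\theta,z)$, where $z=(z^0,\dots,z^N)$ and each block $z^j$ lies in $\mathbb R^{2N+1}$. Define

$$
f(w)=\varphi(r,\theta)+\tfrac12z^\top\Lambda z,\qquad
\varphi=\tfrac12\lambda(\theta)(r-1)^2\ \text{ for } r\ge\tfrac12,\qquad
\lambda(\theta)=\frac{3+\sin2\theta}4. \tag{2}
$$

Extend $\varphi$ to a smooth positive function on the disc $r\le1/2$. The matrix $\Lambda$ is diagonal, and in each block its entries are the Chebyshev nodes of $[1/8,3/8]$:

$$
\mu_i=\frac14+\frac18\cos\frac{(2i-1)\pi}{2(2N+1)},\qquad i=1,\dots,2N+1 .
$$

The minimizers form the circle $\{r=1,z=0\}$, with sharpness $\lambda(\theta)\in[1/2,1]$. The whole circle is a regular valley with an absolute constant $M$.

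Let $\mathbf u=(1,\dots,1)/\sqrt{2N+1}$. The starting point $w_0$ is

$$
r=1+\tfrac3{29}\sqrt\varepsilon,\qquad\theta=0,\qquad z^0=\delta\sqrt\varepsilon\,\mathbf u,\qquad z^j=0\quad(j\ge1).
$$

Here $\delta>0$ is a small absolute constant, fixed in Appendix A.6. For $\eta=1/4$ and $\rho=\sqrt\varepsilon$ we have $E(w_0)=\delta\rho$. The blocks $z^1,\dots,z^N$ matter only when there are update errors.

A run of $T$ steps from $w_0$ is **successful** if:

- it is $\varepsilon$-safe;
- $|\eta_t|\le4$ for all $t$;
- it lowers the sharpness from $3/4$ to $\lambda(\theta_T)\le5/8$.

The bound on $\eta_t$ includes every learning rate at which gradient descent is linearly stable at some minimizer.

### 3.2 Progress along the valley amplifies the other directions

Define the strength of step $t$ as $J_t=|\beta_t|\rho_t/\sqrt\varepsilon$.

**Lemma 3.1.** *Let $\varepsilon$ be sufficiently small. Consider an $\varepsilon$-safe run on (2) with $|\eta_t|\le4$, whose errors affect only $z$ and have norm at most $\sqrt\varepsilon$. Then, with absolute constants:*

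*(a) $J_t\le4|\beta_t|$.*

*(b) $|\lambda(\theta_{t+1})-\lambda(\theta_t)|\le C\min\{(1+J_t)\varepsilon,\ \varepsilon^{1/4}\}$.*

*(c) $z_{t+1}=q_t(\Lambda)z_t+\xi_t$ for a real polynomial $q_t$ of degree at most two, with $q_t(0)=1$ and $1+|q_t'(0)|\ge c(1+J_t)$.*

Thus large progress requires a polynomial with large coefficients. A schedule may try to place the roots of other steps' polynomials so as to cancel the resulting growth. The next lemma limits such cancellation.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $0\le s<s'\le N$ be times of the run. Suppose some block of $z_s$ equals $A_0\mathbf u$ with $A_0>0$, and this block receives no error in steps $s,\dots,s'-1$. Then, for an absolute constant $C_*\ge1$,*

$$
\sum_{t=s}^{s'-1}\log(1+J_t)\le C_*(s'-s)+\log\frac{4\sqrt\varepsilon}{A_0}. \tag{3}
$$

All proofs are in Appendix A. Inequality (3) bounds the geometric mean of $1+J_t$, whereas progress depends on its arithmetic mean. A fast schedule must therefore concentrate its strength in a small fraction of the steps.

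## 4 Pulsed GSAM

### 4.1 General idea: prepare the ascent direction, then take one long step

We return to a general regular valley. In the next two lemmas, $x\in\Gamma$ is within $1/(2M)$ of $\Gamma_0$, and $H,\sigma,a,v$ are evaluated at $x$. Either sign of $v$ may be used. The constant $\delta$ is sufficiently small in terms of $M$ and $\eta$, and $\rho$ is then sufficiently small. Implicit constants depend only on $M$ and $\eta$. Set $\gamma=1-\eta/(2M^2)$.

**Lemma 4.1.** *Suppose $\pi(w)=x$ and $E(w)=\|w-x-\rho av\|\le\delta\rho$. Then*

$$
w-\eta g_p(w)=x-\rho av+n+O(\rho^2),\qquad n\perp T_x\Gamma,\quad\|n\|\le\gamma E(w). \tag{4}
$$

*Consequently, for a constant $C_0$, a SAM step $w'$ with error at most $\rho^3$ satisfies $E(w')\le\gamma E(w)+C_0\rho^2$ and $\|\pi(w')-x\|\le C_0\rho^2$.*

**Lemma 4.2.** *(a) At $w=x+\rho bv$ with $a/2\le b\le2a$,*

$$
(I-Q)g_\perp=\frac ba\,\rho^2V(x)+O(\rho^3),\qquad Qg_\perp=O(\rho^2).
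$$

*(b) Let $w^\circ=x+\rho av$. For $\|w-w^\circ\|\le\delta\rho$, the Jacobian of $g_\perp$ satisfies*

$$
Dg_\perp(w)=A+O\Big(\rho+\frac{\|w-w^\circ\|}\rho\Big),\qquad A=\frac{H-H^2/\sigma}{1+a}.
$$

*The symmetric matrix $A$ vanishes on the range of $I-Q$, and $\|(I-A)Q\|\le\gamma$.*

**Why SAM steps are not enough preparation.** SAM steps bring the iterate within $O(\rho^2)$ of the two-cycle. There, $g_\perp$ has the useful tangential part $\rho^2V$, but its part $Qg_\perp$ may be equally large. After an ascent step of size $B$, this gives a normal displacement $O(B\rho^2)$. Keeping that bound below $\rho$ restricts $B$ to order $1/\rho$.

### 4.2 Reversed ascent removes the normal component

By Lemma 4.2(b), the reversed step $w\mapsto w-g_\perp$ multiplies $g_\perp$ by approximately $I-A$. This preserves the tangential part and contracts $Qg_\perp$, without computing any projector.

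> **Algorithm 1 (Pulsed GSAM).** Fix $\rho$, $\eta$ and a pulse size $B$. Let $K=\lceil3\log B/\log(1/\gamma)\rceil$.
>
> First take $K_0=\lceil\log(1/\rho)/\log(1/\gamma)\rceil$ SAM steps. Then repeat the following round.
>
> 1. **Settle:** $K$ steps of (1) with $(\eta_t,\beta_t)=(\eta,0)$.
> 2. **Align:** $K$ steps of (1) with $(\eta_t,\beta_t)=(0,-1)$.
> 3. **Pulse:** one step of (1) with $(\eta_t,\beta_t)=(\eta,B)$.

The schedule is fixed in advance and depends on the loss only through $M$. To keep $\alpha=\beta_t/\eta_t$ finite, one may align with $\eta_t=\rho^3$. The added term is $O(\rho^4)$ and can be treated as an update error.

## 5 Theoretical properties

### 5.1 Sharpness reduction on regular valleys

**Theorem 5.1.** *Consider a regular valley with constant $M$. Fix $\eta\in(0,1/2)$, $S\ge1$, and $\delta>0$ sufficiently small in terms of $M$ and $\eta$. There are positive constants $c_0,B_0,\rho_0,C$, depending only on $M,\eta,\delta,S$, with the following property. Suppose*

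$$
\rho\le\rho_0,\qquad B_0\le B\le c_0\rho^{-3/2},\qquad E(w_0)\le\delta\rho,\qquad\|\xi_t\|\le\rho^3 .
$$

*Suppose also that the solution of $\dot X=V(X)$, $X(0)=\pi(w_0)$, stays in $\Gamma_0$ up to time $S+1$. Run Algorithm 1 for $\lceil S/(B\rho^2)\rceil$ rounds, and let $T$ be the total number of steps. Then the run is $\rho^2$-safe, and*

$$
T\le C\,\frac{\log B}{B\rho^2},\qquad\|\pi(w_T)-X(S)\|\le C\Big(\frac{\log B}B+\sqrt\rho\Big).
$$

*If $B\le c_0/\rho$, the same holds with the alignment phase omitted.*

The curve $X$ is a time change of the gradient flow of $\sigma$ on $\Gamma$. The largest permitted pulse gives $T=O(\rho^{-1/2}\log(1/\rho))$. No constant depends on the dimension.

### 5.2 The speed limit

**Theorem 5.2.** *Let $\varepsilon$ be sufficiently small, let $B\in[0,\infty]$, and put $\bar B=\min\{B+2,\varepsilon^{-3/4}\}$. On the loss (2), the least length of a successful exact run with $|\beta_t|\le B$ is*

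$$
\Theta\Big(\frac{\log\bar B}{\bar B\,\varepsilon}\Big),
$$

*with absolute constants. The upper bound is attained with $\eta_t=1/4$, $\rho_t=\sqrt\varepsilon$ and $\beta_t\ge0$.*

Taking $B=0$ gives $\Theta(1/\varepsilon)$ for SAM. Taking $B=\infty$ gives $\Theta(\varepsilon^{-1/4}\log(1/\varepsilon))$. The lower bound holds for each individual run, so it covers adaptive and randomized choices of all three hyper-parameters. In particular, the step count in Thm. 5.1 is optimal in the worst case, including its logarithm.

### 5.3 Pulses are necessary

We say that a sequence has *at most $N_{\rm pk}$ peaks* if it splits into at most $N_{\rm pk}$ consecutive stretches, each first nondecreasing and then nonincreasing.

**Theorem 5.3.** *On the loss (2), the following hold.*

*(a) For sufficiently small $\varepsilon$, every successful exact run with $|\beta_t|\rho_t$ nonincreasing has $T\ge c/\varepsilon$.*

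*(b) Fix $D\ge2$ and let $\varepsilon$ be sufficiently small. There is a fixed error sequence with $\|\xi_t\|\le\varepsilon^D$ under which every successful run, with $|\beta_t|\rho_t$ having at most $N_{\rm pk}$ peaks, satisfies*

$$
T\ge\frac c\varepsilon\qquad\text{or}\qquad N_{\rm pk}\ge\frac{c\,\varepsilon^{-1/4}}{D\log(1/\varepsilon)}.
$$

Part (a) covers the schedule $\eta_t,\rho_t\propto t^{-1/2}$ of Zhuang et al., with any $\alpha$. Part (b) covers a constant $\alpha$ when the learning rate and radius warm up and decay together. Algorithm 1 with $\rho=\sqrt\varepsilon$ tolerates the errors in part (b).

Both the logarithm and the need for pulses come from the lower Hessian eigenvalues. They disappear when those eigenvalues are removed.

**Proposition 5.4.** *Delete the coordinates $z$ from (2) and from $w_0$. There are absolute constants $B_0,c_0$ such that, for small $\varepsilon$ and $B_0\le B\le c_0\varepsilon^{-3/4}$, the exact run with constant $(\eta_t,\rho_t,\beta_t)=(1/4,\sqrt\varepsilon,B)$ succeeds in $O(1/(B\varepsilon))$ steps.*

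## 6 Conclusion

At a fixed level $\varepsilon$ of perturbed loss, orthogonal steps of size up to $B\ge2$ give a worst-case speed-up over SAM of order $B/\log B$, which saturates at $B\asymp\varepsilon^{-3/4}$. Pulses attain this speed-up, while monotone schedules gain only a constant factor on our test loss.

These results concern full-batch optimization with bounded learning rates and no momentum. They make no claim about generalization, and the dimension of the test loss grows with $1/\varepsilon$. For general valleys and $B\gg1/\rho$, our schedule uses negative $\beta_t$. Whether nonnegative coefficients always suffice in that range remains open.

## A Proofs

### A.1 Proof of Lemma 3.1

Drop the index $t$, and write $r^+,\theta^+,z^+$ for the next iterate. Let $R=\sqrt\varepsilon$ and $\Delta=-\eta g_p+\beta g_\perp$. Subscripts $r$ and $\theta$ denote components along the polar unit vectors $e_r,e_\theta$ at the current point.

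**Step 1: consequences of safety.** For small $\varepsilon$, both iterates satisfy $|r-1|\le2R$ and $\|z\|\le4R$. Hence

$$
|\Delta_r|,\ |\Delta_\theta|\le3,\qquad\|\Delta_z\|\le9R. \tag{5}
$$

For a coordinate vector $e$ of the $z$-space,

$$
2\varepsilon\ge f(w+\rho e)+f(w-\rho e)\ge\rho^2/8.
$$

Thus $\rho\le4R$, which proves (a).

If $g=0$, then $\Delta=0$ and $z=0$. In this case (b) is trivial, and (c) holds with $q(\mu)=1+J\mu$. From now on assume $g\ne0$.

**Step 2: an exact formula for the ascent direction.** We have

$$
g_r=\lambda(\theta)(r-1),\qquad g_\theta=\frac{\lambda'(\theta)(r-1)^2}{2r}=O(R|g_r|),\qquad g_z=\Lambda z.
$$

In particular $\|g\|=O(R)$. Put $m=\rho/\|g\|$ and $\bar H=\int_0^1\nabla^2f(w+smg)\,ds$, so that $g_p=g+m\bar Hg$.

The segment of integration lies within $O(R)$ of $\pi(w)$. So $\bar H$ is block diagonal, with planar block $\lambda(\theta)e_re_r^\top+O(R)$ and $z$-block $\Lambda$. Therefore, for some $\tilde\lambda=\lambda(\theta)+O(R)$,

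$$
(\bar Hg)_r=\tilde\lambda g_r,\qquad(\bar Hg)_\theta=O(R|g_r|).
$$

It follows that

$$
(g_p)_r=(1+m\tilde\lambda)g_r,\qquad(g_p)_\theta=O\big(R(1+m)|g_r|\big),\qquad(g_p)_z=(I+m\Lambda)g_z. \tag{6}
$$

Thus $\langle g,g_p\rangle\asymp(1+m)\|g\|^2$ and $\|g_p\|\asymp(1+m)\|g\|=O(R)$. Define

$$
\kappa=\frac{m\langle g,g_p\rangle}{\|g_p\|^2}\asymp\frac\rho{\rho+\|g\|},\qquad\nu=\frac{\langle\bar Hg,g_p\rangle}{\langle g,g_p\rangle}.
$$

Since $1-\langle g,g_p\rangle/\|g_p\|^2=\langle g_p-g,g_p\rangle/\|g_p\|^2=\kappa\nu$, we obtain

$$
g_\perp=\kappa(\nu g-\bar Hg). \tag{7}
$$

By (6), $\nu$ is within $O(R)$ of a weighted average of $\tilde\lambda$ and the entries $\mu_i$ of $\Lambda$. The weights are $(1+m\tilde\lambda)g_r^2$ and $(1+m\mu_i)(g_z)_i^2$. Hence $1/9\le\nu\le2$.

**Step 3: proof of (c).** By (6) and (7), $z^+=q(\Lambda)z+\xi$ with

$$
q(\mu)=1-\eta\mu(1+m\mu)+\beta\kappa\mu(\nu-\mu). \tag{8}
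$$

Here $q'(0)=\beta\kappa\nu-\eta$. Since $\rho+\|g\|=O(R)$, we have $|\beta|\kappa\ge cJ$. Using $|\eta|\le4$,

$$
1+|q'(0)|\ge\tfrac15(1+|\beta|\kappa\nu)\ge c(1+J).
$$

**Step 4: the first bound in (b).** We have $\Delta_\theta=r^+\sin(\theta^+-\theta)$, so

$$
|\lambda(\theta^+)-\lambda(\theta)|\le\tfrac12|\sin(\theta^+-\theta)|\le|\Delta_\theta|.
$$

This holds even for a step that crosses the circle. By (6), $(g_p)_\theta=O(\varepsilon)$. By (7), $(g_\perp)_\theta=O(\kappa R|g_r|)=O(\rho R)$. Hence $|\Delta_\theta|\le C(1+J)\varepsilon$.

**Step 5: the second bound in (b).** We show that $|\Delta_\theta|=O(\sqrt R)$.

First suppose $|g_r|\ge\|g_z\|$. By (6), $|(g_p)_r|\ge c\|g_p\|$ and $|(g_p)_\theta|\le CR\|g_p\|$. Orthogonality of the ascent step gives $\langle\Delta,g_p\rangle=-\eta\|g_p\|^2$. Together with (5), this yields $|\Delta_r|=O(R)$. Therefore

$$
\Delta_\theta^2=(r^+)^2-(r+\Delta_r)^2=O(R).
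$$

Now suppose $|g_r|<\|g_z\|$. Since $\tilde\lambda\le9/8$ and $\mu_i\ge1/8$, the $z$-coordinates carry at least one tenth of the total weight in Step 2. Also $\tilde\lambda-\mu_i\ge1/8-O(R)$. Hence $\tilde\lambda-\nu\ge1/100$ for small $\varepsilon$.

By (7), $|(g_\perp)_r|\ge\kappa|g_r|/100$, and so $|(g_\perp)_\theta|\le CR|(g_\perp)_r|$. By (5), $|\beta(g_\perp)_r|\le|\Delta_r|+O(R)\le4$. Thus $|\Delta_\theta|=O(R)$. $\square$

### A.2 Proof of Lemma 3.2

Let $\mathbb E$ denote expectation over $\mu=\frac14+\frac18\cos\vartheta$, with $\vartheta$ uniform on $[0,2\pi]$.

**Step 1: an upper bound for the product.** Let $\Psi=\prod_{t=s}^{s'-1}q_t$, so that $\deg\Psi^2\le4N$. Gauss–Chebyshev quadrature with $2N+1$ nodes is exact up to degree $4N+1$. The block in question therefore has squared norm

$$
\frac{A_0^2}{2N+1}\sum_i\Psi(\mu_i)^2=A_0^2\,\mathbb E\,\Psi(\mu)^2
$$

at time $s'$. By safety, this is at most $16\varepsilon$. Concavity of the logarithm gives

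$$
\sum_{t=s}^{s'-1}\mathbb E\log|q_t(\mu)|\le\log\frac{4\sqrt\varepsilon}{A_0}. \tag{9}
$$

**Step 2: a lower bound for each factor.** We claim that for every $\psi\in\mathbb C$,

$$
\mathbb E\log|1-\psi\mu|\ge\log\frac{1+|\psi|}{32}.
$$

If $|\psi|\le1$, this follows from $|1-\psi\mu|\ge5/8$. Otherwise, $e^{i\vartheta}(1-\psi\mu)$ is a quadratic polynomial in $e^{i\vartheta}$ with leading coefficient $-\psi/16$. By Jensen's formula, its mean log-modulus on the unit circle is at least $\log(|\psi|/16)$. This proves the claim.

Write $q_t(\mu)=(1-\psi_1\mu)(1-\psi_2\mu)$, allowing $\psi_i=0$. Since $(1+|\psi_1|)(1+|\psi_2|)\ge1+|q_t'(0)|$, Lemma 3.1(c) gives

$$
\mathbb E\log|q_t(\mu)|\ge\log\frac{1+|q_t'(0)|}{1024}\ge\log(1+J_t)-C_* .
$$

Substituting into (9) proves (3). $\square$

### A.3 Proof of Lemma 4.1

We use the standard identities $D\pi(x)=P$, and $\pi(x+n)=x$ for small normal $n$. Perturbation theory for a simple eigenvalue gives $\nabla_\Gamma\sigma=P\,\nabla^3f(x)[v,v]$. It also shows that $a$, $V$ and a local choice of $v$ are Lipschitz on $\Gamma$, with constants depending only on $M$ and $\eta$. Note that $\eta/(2M)\le a\le1/3$. We take $\delta\le\min\{\eta/(4M),1/20\}$.

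**Step 1: a geometric estimate.** Suppose $\tilde w=x\pm\rho av+\ell+n$, with $\ell$ tangent, $n$ normal, $\|\ell\|\le\sqrt\rho$ and $\|n\|\le\rho$. Then

$$
\pi(\tilde w)=x+\ell+O(\rho^2+\|\ell\|^2),\qquad E(\tilde w)\le\|n\|+O(\rho^2+\|\ell\|^2). \tag{10}
$$

The first estimate is Taylor's formula for $\pi$ at $x$. It gives

$$
\tilde w-\pi(\tilde w)=\pm\rho av+n+O(\rho^2+\|\ell\|^2).
$$

Moving the base point from $x$ to $\pi(\tilde w)$ changes $\rho av$ by $O(\rho\|\ell\|+\rho^3)$. The second estimate follows.

**Step 2: contraction in the quadratic model.** On the normal space at $x$, define

$$
F(y)=y-\eta H\Big(y+\rho\frac{Hy}{\|Hy\|}\Big).
$$

Since $\eta\sigma(1+a)=2a$, we have $F(\rho av)=-\rho av$. The Jacobian at this point is the symmetric matrix

$$
I-\eta H-\frac\eta{\sigma a}H(I-vv^\top)H.
$$

Its eigenvalue on $v$ is $1-\eta\sigma$. On another normal eigenvector of $H$, with eigenvalue $\mu$, it is

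$$
1-\eta\mu-(2-\eta\sigma)\mu^2/\sigma^2. \tag{11}
$$

As $\mu$ goes from $0$ to $\sigma$, expression (11) decreases from $1$ to $-1$ with slope at most $-\eta$. Since $1/M\le\mu\le\sigma-1/M$, the Jacobian has norm at most $1-\eta/M$.

On the ball of radius $\delta\rho$ around $\rho av$, we have $\|D^2F\|=O(1/\rho)$. For small $\delta$, it follows that $\|F(y)+\rho av\|\le\gamma\|y-\rho av\|$ on this ball.

**Step 3: the true step.** Put $y=w-x$. Then $g=Hy+O(\rho^2)$ and $\|Hy\|\asymp\rho$, so $g/\|g\|=Hy/\|Hy\|+O(\rho)$. Therefore

$$
w-\eta g_p=x+F(y)+O(\rho^2),
$$

which is (4). The remaining claims follow from (10). $\square$

### A.4 Proof of Lemma 4.2

Write $g_\perp=g-\chi g_p$, where $\chi=\langle g,g_p\rangle/\|g_p\|^2$.

**Step 1: proof of (a).** We have $g=\rho b\sigma v+O(\rho^2)$. The perturbed point is therefore $x+\rho(1+b)v+O(\rho^2)$, and $g_p=\rho(1+b)\sigma v+O(\rho^2)$. Hence $\chi=b/(1+b)+O(\rho)$ and $g_\perp=O(\rho^2)$.

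Since $PH=0$, second-order expansion of the gradient gives

$$
Pg=\tfrac12\rho^2b^2\,\nabla_\Gamma\sigma+O(\rho^3),\qquad Pg_p=\tfrac12\rho^2(1+b)^2\,\nabla_\Gamma\sigma+O(\rho^3). \tag{12}
$$

Thus $Pg_\perp=-\frac12b\rho^2\nabla_\Gamma\sigma+O(\rho^3)$. Finally, $g_\perp$ is orthogonal to $g_p/\|g_p\|=v+O(\rho)$, so $\langle g_\perp,v\rangle=O(\rho^3)$.

**Step 2: proof of (b).** Put $d_w=\rho+\|w-w^\circ\|/\rho$. The same expansions give

$$
g=\rho\sigma a\,(v+O(d_w)),\qquad g_p=\rho\sigma(1+a)(v+O(d_w)).
$$

Hence $\chi=a/(1+a)+O(d_w)$ and $g_\perp=O(\rho d_w)$. By the chain rule,

$$
Dg=H+O(\rho),\qquad Dg_p=H\Big(I+\frac{(I-vv^\top)H}{\sigma a}\Big)+O(d_w). \tag{13}
$$

Let $\hat g=g_p/\|g_p\|=v+O(d_w)$. Differentiating $\langle g_\perp,g_p\rangle=0$ gives

$$
\hat g^\top Dg_\perp=-g_\perp^\top Dg_p/\|g_p\|=O(d_w).
$$

Differentiating $g_\perp=g-\chi g_p$ gives

$$
(I-\hat g\hat g^\top)Dg_\perp=(I-\hat g\hat g^\top)(Dg-\chi Dg_p).
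$$

Combining these with (13), we get $Dg_\perp=(I-vv^\top)A+O(d_w)=A+O(d_w)$, because $Av=0$.

The matrix $A$ also vanishes on the tangent space. Its eigenvalues on the range of $Q$ are

$$
\frac{\mu(\sigma-\mu)}{\sigma(1+a)}\in\Big[\frac3{4M^2},\frac14\Big].
$$

Hence $\|(I-A)Q\|\le\gamma$. $\square$

### A.5 Proof of Theorem 5.1

Set

$$
\tau=B\rho^2\le c_0\sqrt\rho,\qquad\omega=\tau+\frac KB+K^2\rho,\qquad C_1=1+\frac{C_0}{1-\gamma}.
$$

We take $c_0\le1$. Then $K=O(\log B)=O(\log(1/\rho))$ and $\omega=O(\log B/B+\sqrt\rho)$. The implicit constants in Steps 1–3 depend only on $M$ and $\eta$. We choose $c_0$ small, then $B_0$ large, and finally $\rho_0$ small.

We show by induction that every round starts with

$$
E\le\min\{\delta\rho,\ B^2\rho^2\}. \tag{14}
$$

By Lemma 4.1, SAM steps preserve $E\le\delta\rho$. The first $K_0$ steps give $E\le C_1\rho^2$, so (14) holds for the first round. Step 4 checks that the base points stay close enough to $\Gamma_0$ for the lemmas to apply.

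**Step 1: settling.** Let $x_j$ be the projection of the iterate at the start of round $j$. Since $\gamma^K\le B^{-3}$, the settling phase ends at a point $w^{(0)}$ with $E(w^{(0)})\le C_1\rho^2$. Its projection $x$ satisfies $\|x-x_j\|=O(K\rho^2)$.

Choose the sign of $v$ so that $w^{(0)}=w^\circ+O(\rho^2)$. By Lemma 4.2(b),

$$
g_\perp(w^{(0)})=g_\perp(w^\circ)+A(w^{(0)}-w^\circ)+O(\rho^3).
$$

Since $A=QA$, Lemma 4.2(a) gives

$$
g_\perp(w^{(0)})=\rho^2V(x)+\zeta+O(\rho^3),\qquad\zeta=Qg_\perp(w^{(0)})=O(\rho^2). \tag{15}
$$

**Step 2: alignment.** Let $w^{(i)}$ be the alignment iterates, and put $G_i=g_\perp(w^{(i)})$. By (15), $\|G_0\|\le C_2\rho^2$ for a constant $C_2\ge1$.

Suppose $i<K$ and $\|G_0\|,\dots,\|G_i\|\le2C_2\rho^2$. Then $w^{(i)}$ and $w^{(i+1)}$ lie within $O(K\rho^2)$ of $w^\circ$. Integrating Lemma 4.2(b) along the step gives

$$
G_{i+1}=(I-A)G_i+O(K\rho^3).
$$

Since $\|I-A\|\le1$, we get $\|G_{i+1}\|\le C_2\rho^2+O(K^2\rho^3)\le2C_2\rho^2$. So the recursion holds throughout the phase. Using $AV(x)=0$ and (15),

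$$
G_K=\rho^2V(x)+O(\rho^2B^{-3}+K^2\rho^3).
$$

**Step 3: the pulse.** By (13), the map $w\mapsto w-\eta g_p(w)$ is $O(1)$-Lipschitz near $w^\circ$. By (4), it sends $w^\circ$ to $x-\rho av+O(\rho^2)$. The round therefore ends at

$$
w^+=x-\rho av+\tau V(x)+e,\qquad\|e\|=O(K\rho^2+K^2\rho\tau). \tag{16}
$$

Split $e$ into tangent and normal parts and apply (10). This gives

$$
x_{j+1}=\pi(w^+)=x_j+\tau V(x_j)+O(\tau\omega),\qquad E(w^+)=O(\tau\omega). \tag{17}
$$

We have $\tau\omega=\tau^2+K\rho^2+K^2\rho\tau\le c_0^2\rho+o(\rho)$, uniformly in $B$. Thus $E(w^+)\le\delta\rho/2$. We may also assume $\omega\le1$, so $E(w^+)\le CB\rho^2\le B^2\rho^2$. This restores (14).

If alignment is omitted, (15) adds the normal vector $B\zeta$ to (16). For $B\le c_0/\rho$, its norm is at most $CB\rho^2\le\delta\rho/2$. By (10), the first estimate in (17) is unchanged and (14) still holds.

**Step 4: tracking the flow.** The first estimate in (17) is Euler's method for $\dot X=V(X)$, with local error $O(\tau\omega)$. The initial error is $O(K_0\rho^2)=O(\omega)$. The discrete Grönwall inequality gives

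$$
\|x_j-X(j\tau)\|\le Ce^{CS}\omega\qquad\text{for }j\le\lceil S/\tau\rceil.
$$

For large $B_0$ and small $\rho_0$, the right side is below $1/(4M)$. By induction, all base points stay within $1/(2M)$ of $\Gamma_0$. The final flow time differs from $S$ by at most $\tau$, which proves the tracking bound.

**Step 5: safety and length.** Every iterate has $E\le\delta\rho$. For the alignment iterates, this follows from (10) and their distance $O(K\rho^2)$ from $w^\circ$.

Every point in the $\rho$-ball around an iterate is therefore within $(1+\frac13+\frac1{20})\rho<1.39\rho$ of that iterate's projection. Hence

$$
f_p\le\tfrac12(1.39\rho)^2+O(\rho^3)\le\rho^2.
$$

Finally, $T\le K_0+(2K+1)\lceil S/\tau\rceil$. Since $1/\tau\ge\rho^{-1/2}$, this is $O(\log B/(B\rho^2))$. $\square$

### A.6 Proof of Theorem 5.2

**Step 1: the lower bound.** Consider a successful exact run. If $T>N$, the bound holds because $\log\bar B\le\bar B$. So assume $1\le T\le N$.

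Put $Y_t=\min\{1+J_t,\bar B\}$. By Lemma 3.1(a) and (b), step $t$ changes the sharpness by at most $C\varepsilon Y_t$. Convexity of the exponential on $[0,\log\bar B]$ gives

$$
Y_t\le1+\frac{\bar B}{\log\bar B}\log Y_t .
$$

Apply Lemma 3.2 to block $0$, with $s=0$, $s'=T$ and $A_0=\delta\sqrt\varepsilon$. We obtain

$$
\frac18\le C\varepsilon\sum_{t<T}Y_t\le C\varepsilon\Big[T+\frac{\bar B}{\log\bar B}\Big(C_*T+\log\frac4\delta\Big)\Big]\le C'\varepsilon T\frac{\bar B}{\log\bar B}.
$$

This is the claimed lower bound.

**Step 2: the upper bound for large $B$.** Take $\eta=1/4$ and $\rho=\sqrt\varepsilon$. The flow of $V$ is $\dot\theta=-\frac12a\lambda'(\theta)$. Starting from $0$, it converges to $-\pi/4$, where $\lambda=1/2$. Choose an absolute $S\ge1$ such that $\lambda\le9/16$ at time $S$.

For $B\ge B_0$, apply Thm. 5.1 with pulse size $B'=\min\{B,c_0\varepsilon^{-3/4}\}\asymp\bar B$. If $B_0$ is a large enough absolute constant, the final sharpness is at most $5/8$. The run is successful and has length $O(\log\bar B/(\bar B\varepsilon))$.

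**Step 3: alignment can be omitted on this loss.** During settling, (8) gives

$$
z^+=(I-\eta\Lambda-\eta m\Lambda^2)z,\qquad m=\frac1{\sigma a}+O(\delta+\rho).
$$

By (11), this matrix has norm at most $1-\eta/M+O(\delta+\rho)$. Fix the absolute constant $\delta$ so small that this is at most $\gamma$ and Thm. 5.1 applies.

A round starts with $\|z\|\le E\le B'^2\rho^2$, so settling ends with $\|z\|\le\rho^2/B'$. On this loss, $Q$ projects onto the $z$-coordinates. By (7), the vector $\zeta$ in (15) is $O(\|z\|)$. Thus $B'\zeta=O(\rho^2)$, and (16) holds without alignment. The rest of Appendix A.5 is unchanged, and the run uses only $\eta_t=1/4$ and $\beta_t\in\{0,B'\}$.

**Step 4: the upper bound for $B<B_0$.** Run SAM with the same $\eta$ and $\rho$. By Lemma 4.1 the run is safe, and after $K_0$ steps it has $E\le C_1\rho^2$ at all times. The perturbed point is then $x+\rho(1+a)v+O(\rho^2)$, so the formula for $Pg_p$ in (12) holds with $b=a$.

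The next iterate is $x+n-\eta Pg_p$, with $n$ normal and $\|n\|=O(\rho)$. Since $\pi(x+n)=x$ and $D\pi(x+n)=P+O(\rho)$, its projection is

$$
x-\tfrac12\eta(1+a)^2\rho^2\,\nabla_\Gamma\sigma+O(\rho^3).
$$

The first $K_0$ steps move $\theta$ by $o(1)$, and $\lambda'\ge c$ on $[-\pi/12,\pi/12]$. So $\theta$ decreases by order $\rho^2$ per step until it passes $-\pi/12$, where $\lambda=5/8$. This takes $O(1/\varepsilon)$ steps. $\square$

### A.7 Proof of Theorem 5.3

In both parts we may assume $T\le N$.

**(a)** Apply Lemma 3.2 to block $0$ with $s=0$ and $s'=1$. It gives $J_0\le C$, and hence $J_t\le C$ for all $t$. Lemma 3.1(b) then gives $1/8\le C\varepsilon T$.

**(b)** For $t<N$, let $\xi_t$ equal $\varepsilon^D\mathbf u$ in block $t+1$ and zero elsewhere. Set $\xi_t=0$ for $t\ge N$.

By Lemma 3.1(c), a block $s\ge1$ is zero before time $s$. It equals $\varepsilon^D\mathbf u$ at time $s$ and receives no later error. Block $0$ starts with amplitude $\delta\sqrt\varepsilon\ge\varepsilon^D$. So Lemma 3.2 applies to every time interval and gives

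$$
\sum_{t=s}^{s'-1}\log(1+J_t)\le C_*(s'-s)+D\log(1/\varepsilon).
$$

Call step $t$ *large* if $\log(1+J_t)>2C_*$. By this inequality, any interval of consecutive large steps has length at most $D\log(1/\varepsilon)$. The large steps form at most $N_{\rm pk}$ such intervals.

Use the second bound in Lemma 3.1(b) for the large steps and the first bound for the others. This gives

$$
\frac18\le C\varepsilon T+CN_{\rm pk}D\,\varepsilon^{1/4}\log(1/\varepsilon).
$$

One of the two terms is at least $1/16$, which proves the claim. $\square$

### A.8 Proof of Proposition 5.4

Let $\rho=\sqrt\varepsilon$ and $\tau=B\rho^2$. The normal space is one-dimensional, so $Q=0$. Any point with $E(w)\le\delta\rho$ has the form $w=x+\rho bv$ with $|b-a|\le\delta\le a/2$. By (4) and Lemma 4.2(a), the next iterate is

$$
w^+=x-\rho av+n+\frac ba\,\tau V(x)+O(\rho^2+\tau\rho),
$$

where $n$ is normal and $\|n\|\le\gamma E(w)$. By (10),

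$$
E(w^+)\le\gamma E(w)+O(\rho^2+\tau^2),\qquad\pi(w^+)=x+\frac ba\,\tau V(x)+O\big(\tau(1/B+\tau)\big).
$$

Initially $E=0$, and $\tau^2\le c_0^2\rho$. For small $c_0$, the first estimate preserves $E\le\delta\rho$, so the run is safe as in Appendix A.5. For large $B_0$, the second estimate shows that $\theta$ decreases by order $\tau$ per step while it lies in $[-\pi/12,0]$. The target is reached in $O(1/\tau)=O(1/(B\varepsilon))$ steps. $\square$

## B Related works

Bartlett et al. (2023) identified SAM's two-cycle, proved convergence to it on convex quadratics, and computed the drift that it causes. Wen et al. (2023) showed that SAM tracks the gradient flow of the top eigenvalue on the time scale $1/(\eta\rho^2)$. Lemma 4.1 and Step 4 of Appendix A.6 are local versions of these known facts, proved here to obtain dimension-free constants. Si and Yun (2023) gave lower bounds for minimizing the loss with constant-radius SAM. Our lower bounds concern the reduction of sharpness once the loss is small.

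The closest acceleration result is that of Wang et al. (2024), who amplify the projection of the update onto flat Hessian directions. Their guarantees concern the Hessian trace and stochastic variants of SAM, so our theorems do not contain theirs. GSAM has no such projector, and the amplification of the remaining directions is the source of Lemma 3.2. Luo et al. (2024) align SAM's perturbation with the top eigenvector by an explicit power method. Other routes to flat minima include random perturbations (Ahn et al., 2024), large gradient steps (MacDonald and Vidal, 2026) and Polyak-type step sizes (Caporali et al., 2026). Our lower bounds apply only to safe runs of (1) with bounded learning rates.

Alternating relaxation with long steps along a valley is an old idea. It appears in the ravine method (Gelfand and Tsetlin, 1961), in projective integration (Gear and Kevrekidis, 2003), and in the work of Davis et al. (2024). Bounding polynomial iterations by potential theory is also classical; see Driscoll et al. (1998). Here the identity (7) ties the polynomial of each nonlinear GSAM step to its progress in sharpness, and the reversed ascent step supplies the relaxation that matches the resulting lower bound on general valleys.
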